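# On the local minimizers created by parameter-free auxiliary functions for constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ali constructed an auxiliary function whose global minimizers approximately solve a constrained problem, given only a tolerance and an upper bound on the optimal value. We show that this freedom from a penalty parameter forces new local minimizers. Call a problem benign if none of its quadratic penalty functions has a non-global local minimizer. We consider all auxiliary functions that depend continuously on the point and on finitely many derivatives of the data, for $m\ge1$ constraints and $n\ge m+2$ variables, excluding the case of a single equality constraint. Every such function with the Zhu–Ali guarantee has, on some benign problem, an infeasible local minimizer with an arbitrarily large objective error. We also classify, at infeasible points, the functions whose local minimizers on benign problems are all global and undominated. One of them is an explicit $C^1$ function that still detects every feasible point below a given objective level. Finally, we give a benign quartic problem on which the Zhu–Ali algorithm, with descent local searches and a specified initial bound, needs a number of restarts exponential in the dimension.

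*Keywords:* Constrained global minimization; Auxiliary function; Penalty parameter; Spurious local minimizer

## 1. Introduction

We study the problem

$$(P)\quad \begin{cases}\min f(x)\\ \text{s.t. } g_i(x)\le 0,\ i\in I,\\ \phantom{\text{s.t. }} h_j(x)=0,\ j\in J,\\ \phantom{\text{s.t. }} x\in X,\end{cases}$$

with smooth data on a compact box $X\subset\mathbb R^n$ with nonempty interior. All problems are assumed feasible, and $f^*$ is the optimal value. Write $t_+=\max\{0,t\}$ and

$$p(x)=\sum_{i\in I}g_i(x)_+^2+\sum_{j\in J}h_j(x)^2 .$$

Two classical approaches remove the constraints. The penalty method minimizes $f+\rho p$, where a suitable $\rho$ depends on the problem. Parameter-free methods, such as those of Fiacco and McCormick [1] and Morrison [2], use a level of the objective in place of $\rho$.

Zhu and Ali [3] developed the second approach for global optimization. Given an upper bound $f_1^*$, a tolerance $\epsilon$ and a point $x_1^*$, put $\tau=f_1^*-\epsilon$. Their functions are

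$$F(x)=v(f(x)-\tau)+p(x),\tag{1}$$

$$T(x,k,l)=f(x)-f_1^*+\big[F(x)+k\|x-x_1^*\|-(f(x)-f_1^*)\big]u(lF(x)),\tag{2}$$

with $k\ge0$ and, for example, $v(t)=t_+^2$ and $u(t)=1-(1-t)_+^2$. The zeros of $F$ are the feasible points with $f\le\tau$. If $f^*\le\tau$ and $l>\max\{1/v(\epsilon),1/\epsilon\}$, then every global minimizer of $T$ satisfies $p<\epsilon$ and $f\le f^*$ [3, Theorem 3]. The condition on $l$ does not involve the problem.

The algorithm of [3] relies on local searches, but the corresponding result on local minimizers [3, Theorem 2] covers only those with $F=0$. No auxiliary function can be expected to remove all bad local minimizers. A more modest requirement is that it should have none when the penalty functions it replaces have none. We determine how far the construction can be improved in this direction.

- At infeasible points, a function meeting this requirement depends only on $(f,p)$, and its level sets in the $(f,p)$-plane are straight. Conversely, all functions of $(f,p)$ with this property meet it (Theorem 1).
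- The requirement is incompatible with the guarantee for $T$ (Theorem 3).
- It is compatible with the guarantee for $F$, and we give an explicit replacement for $F$ (Theorem 4).

The first two statements cover all continuous functions of $x$ and of finitely many derivatives of the data, under the restriction (H) of Section 2 on the numbers of variables and constraints.

It is classical that Morrison's subproblems are related to quadratic penalty subproblems through their first-order conditions [4]. The difference studied here is of second order. It is related to the fact that weighted sums miss the nonconvex parts of a Pareto front [5]. Conditions excluding infeasible local minimizers of particular exact penalty functions are given in [6,7], and quadratic penalty formulations with good landscapes arise in low-rank semidefinite programming [8]. The work closest in aim is [9], which determines when a parametrization of the feasible set creates no new local minimizers. We know of no earlier classification of this kind for auxiliary functions.

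Section 2 gives the definitions and the classification. Section 3 proves the impossibility theorem, and Section 4 constructs the replacement for $F$. Section 5 proves an exponential lower bound for the algorithm of [3].

## 2. Safe auxiliary functions and their properties

Let $m=|I|+|J|$ and $c=(g,h):X\to\mathbb R^m$. Write $p=\pi(c)$, where $\pi(y)=\sum_{i\in I}(y_i)_+^2+\sum_{j\in J}y_j^2$. Several results use the assumption

**(H)** $n\ge m+2$, and either $I\ne\emptyset$ or $|J|\ge2$.

After an affine change of variables we may take $X=[0,1]^n$, and we do so unless another box is specified. Local minimizers are relative to the box, and a non-global one is called *spurious*. A point is *dominated* if another point has strictly smaller values of both $f$ and $p$.

**Definition 1.** Problem (P) is *benign* if $\alpha f+\beta p$ has no spurious local minimizer for any $\alpha,\beta\ge0$.

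Convex programs are benign. Composing the data with a diffeomorphism of $X$ preserves benignness and $f^*$.

**Definition 2.** An *auxiliary function* is a continuous real function $M(x,s,y,\xi)$. On a given problem it is evaluated with $s=f(x)$, $y=c(x)$, and $\xi$ equal to the derivatives of $(f,c)$ at $x$ up to a fixed order.

1. $M$ is *safe* if, on every benign problem, each local minimizer of $M$ is global and undominated.
2. For fixed $\tau$ and $\epsilon>0$, $M$ is *exact* if, on every problem with $f^*\le\tau$, each global minimizer of $M$ satisfies $p\le\epsilon$ and $f\le f^*+\epsilon$.

The word "undominated" excludes useless functions such as constants. The function $T$, with its parameters fixed, is exact: the proof of [3, Theorem 3] uses no relation between $x_1^*$ and $f_1^*$.

**Definition 3.** Let $\Psi$ be continuous on $W=\mathbb R\times[0,\infty)$. It is *monotone* if $\Psi(s,q)<\Psi(s',q')$ whenever $s<s'$ and $q<q'$. It is *straight* if for each $w\in W$ there is a nonzero linear form $\ell$ with nonnegative coefficients such that

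$$\Psi(w')\ge\Psi(w)\iff \ell(w')\ge\ell(w),\qquad w'\in W.\tag{3}$$

By continuity, a monotone function is nondecreasing in each variable.

Let $e$ be the first coordinate vector of $\mathbb R^m$. A *ray problem* is one with $c(x)=\lambda(x)e$ and $\lambda\ge0$, so that $p=\lambda^2$.

We first show that dependence on $x$, on derivatives, or on individual constraints cannot help. For fixed $\tau$ and $D>0$, a *trap* is a local minimizer of $M$ with $p>0$ and $f>f^*+D$ on a benign problem with $f^*\le\tau$.

**Lemma 1.** *Assume (H), and suppose that $M$ has no trap. Then there is a monotone $\Psi$ such that*

$$M(x,s,y,\xi)=\Psi(s,\pi(y))\quad\text{whenever }\pi(y)>0\text{ or }y=0.\tag{4}$$

*In particular, $M=\Psi(f,p)$ on ray problems.*

**Proof.** Fix $(s,y)$ with $\pi(y)>0$, and choose $s_1<\min\{\tau,s-D\}$.

*Step 1: $M$ does not depend on $\xi$.* Fix an interior point $x^0$ of $X$. Take a surjective affine map $(f,c):\mathbb R^n\to\mathbb R^{m+1}$ with value $(s,y)$ at $x^0$ and value $(s_1,0)$ at another point of $X$. This problem is convex, hence benign, and $f^*\le s_1$.

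Call $\xi$ regular if its Jacobian part has rank $m+1$. By the normal form for submersions, two maps with the same value and regular derivatives at $x^0$ differ near $x^0$ by a local diffeomorphism $\theta$ fixing $x^0$. Since $n\ge m+2$, we may reflect an unused coordinate of the normal form and assume that $\theta$ preserves orientation.

Such a $\theta$ agrees near $x^0$ with a diffeomorphism supported in any prescribed ball about $x^0$ (cf. [10]). Indeed, join the germ $\theta$ to its derivative by rescaling, join the derivative to the identity through invertible matrices, and cut off the vector field generating this family. Hence a reparametrization inside an arbitrarily small ball can replace any regular $\xi$ at $x^0$ by any other.

Suppose that $M(x^0,s,y,\xi)<M(x^0,s,y,\xi')$ for regular $\xi,\xi'$. First reparametrize the affine problem to have derivatives $\xi'$ at $x^0$. Choose a closed ball $B\subset X$ about $x^0$ on which

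$$M>M(x^0,s,y,\xi),\qquad p>0,\qquad f>f^*+D.$$

Now reparametrize in the interior of $B$ to obtain derivatives $\xi$ at $x^0$. The last two inequalities still hold on $B$, and the first still holds on $\partial B$. The minimum of $M$ over $B$ is therefore attained in the interior, at a trap. This is a contradiction.

Regular $\xi$ are dense. By continuity, $M(x,s,y,\xi)=M(x,s,y)$ for all $x\in X$ and all $\xi$.

*Step 2: $M$ does not depend on $x$.* Otherwise there is a closed ball $B$, centered at some $x^1\in X$, such that $M(\cdot,s,y)$ exceeds its minimum over $X$ throughout $B\cap X$. Put

$$\lambda(x)=1-\exp(-R\|x-x^1\|^2),\qquad f=s_1+\lambda(s-s_1),\qquad c=\lambda y.$$

Both $f$ and $p$ are strictly increasing functions of $\|x-x^1\|$. So the problem is benign, and $f^*=s_1$. As $R\to\infty$, the function $M$ on this problem tends to $M(\cdot,s,y)$ uniformly on $X\setminus\operatorname{int}B$. For large $R$, its minimum over that set is attained off $\partial B$, at a trap. Thus we may write $M=M(s,y)$.

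*Step 3: monotonicity.* Any two points of $\{\pi=1\}$ can be joined by a smooth path in that set. First raise their negative inequality components to zero. Then use great circle arcs among the unit vectors with nonnegative inequality components, which is possible by (H). Parametrize the path so that all derivatives vanish at the junctions.

Let $s'>s$ and $\pi(y')>\pi(y)$, and put $t_0=\sqrt{\pi(y)/\pi(y')}$. Choose a smooth $\omega:[0,1]\to\{\pi=1\}$ with $\omega(t_0)=y/\sqrt{\pi(y)}$ and $\omega(1)=y'/\sqrt{\pi(y')}$. Choose a smooth strictly increasing $\phi$ with values $s_1,s,s'$ at $0,t_0,1$. The problem

$$f=\phi(x_1),\qquad c=\sqrt{\pi(y')}\,x_1\,\omega(x_1)$$

has $p=\pi(y')x_1^2$, so it is benign, with $f^*=s_1$. If $M(s,y)\ge M(s',y')$, the minimum of $M$ over $t_0\le x_1\le1$ is attained at some $x_1>t_0$, which gives a trap. Hence $M(s,y)<M(s',y')$.

Taking limits and exchanging $y$ and $y'$ gives $M(s,y)=M(s,y')$ whenever $\pi(y)=\pi(y')>0$. Define $\Psi(s,q)=M(x,s,\sqrt q\,e,\xi)$. By continuity this is independent of $x$ and $\xi$ also for $q=0$, so (4) holds. Monotonicity has been proved for $q>0$. For $q=0$ it follows by continuity after inserting an intermediate point. □

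The next lemma supplies nonconvex benign problems. Its proof is the familiar one for trust region subproblems.

**Lemma 2.** *Let $R>0$, and let $Z\subset\mathbb R^2$ be a rectangle whose interior contains the disc $\|z\|^2\le R$. Let $\phi$ be convex and $C^1$ on $Z$, and $C^2$ in the open disc. If $z$ is a spurious local minimizer of $E(z)=(\|z\|^2-R)^2+\phi(z)$ on $Z$, then $\|z\|^2<R$, and $\nabla^2\phi(z)$ has an eigenvalue at least $4(R-\|z\|^2)$. In particular, there is no spurious local minimizer when $\phi$ is affine.*

**Proof.** The function $E_+(z)=(\|z\|^2-R)_+^2+\phi(z)$ is convex, and $E_+\le E$. Where $\|z\|^2\ge R$, the two functions have the same value and gradient. A local minimizer of $E$ there minimizes $E_+$ globally, and hence also $E$.

At a local minimizer in the open disc, take a unit vector $d\perp z$. Then

$$0\le d^{\mathrm T}\nabla^2E(z)d=-4(R-\|z\|^2)+d^{\mathrm T}\nabla^2\phi(z)d.\qquad\square$$

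**Theorem 1.** *If $\Psi$ is straight, then $\Psi(f,p)$ is safe. Conversely, under (H), every safe auxiliary function has the form (4) with $\Psi$ straight.*

**Proof.** Let $\Psi$ be straight, and let $x$ be a local minimizer of $\Psi(f,p)$ on a benign problem. Take $\ell$ from (3) at $w=(f(x),p(x))$. Then $x$ is a local, hence global, minimizer of $\ell(f,p)$. It is therefore undominated, and by (3) it minimizes $\Psi(f,p)$ globally.

Conversely, let $M$ be safe. A trap is dominated by a solution of (P), so there is no trap. Lemma 1 gives a monotone $\Psi$. We show that $\Psi$ is both quasiconvex and quasiconcave. Since $\Psi$ is nondecreasing in each variable, either property can fail only on a segment of negative slope.

*Quasiconvexity.* Suppose that $w_0$ lies between $w_-$ and $w_+$, where $w_+$ has the larger second coordinate, and that

$$\max\{\Psi(w_-),\Psi(w_+)\}<\gamma<\Psi(w_0).$$

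Let $(s',q')$ be the first point from $w_0$ towards $w_+$ where $\Psi=\gamma$. Let the line through these points meet the horizontal axis at $(s_0,0)$. Consider the ray problem

$$f=s_0+(s'-s_0)x_1^2,\qquad p=q'x_1^2.$$

It is benign, because each $\alpha f+\beta p$ is affine in $x_1^2$. Points with $x_1=1$ are local minimizers of $\Psi(f,p)$ with value $\gamma$. The smaller value $\Psi(w_-)$ is also attained, which contradicts safety.

*Quasiconcavity.* Suppose that this fails. After shifting the offending segment slightly upwards, we may write it as $w(t)=(s_0-at,\ q_0+bt)$ for $|t|\le1$, with $a>0$ and $q_0>b>0$. For some $|t_0|<1$ and some $\gamma$,

$$\Psi(w(t_0))<\gamma<\min\{\Psi(w(-1)),\Psi(w(1))\}.$$

Take the ray problem with $p=(q_0+2b)x_2^2$. Use the coordinates $z_1=4x_1-2$ and $z_2=(p-q_0)/b$, and put

$$f=s_0-az_2+\delta z_1+\Lambda(\|z\|^2-1)^2,\qquad \delta,\Lambda>0.$$

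The map $(x_1,x_2)\mapsto z$ is a homeomorphism onto $[-2,2]\times[-q_0/b,2]$, and $p$ is affine in $z$. By Lemma 2 the problem is benign.

On $N=[0,2]\times[-1,1]$ we have $(f,p)\ge w(z_2)$ componentwise. So there is $\zeta\in(0,1)$, independent of $\delta$ and $\Lambda$, such that $\Psi(f,p)>\gamma$ on the part of $N$ where $|z_2|\ge1-\zeta$. For large $\Lambda$, the points with $z_1=0$ and $|z_2|\le1-\zeta$ satisfy $(f,p)\ge w(-1)$, so $\Psi(f,p)>\gamma$ there too. For small $\delta$, the value at $z=(\sqrt{1-t_0^2},t_0)$ is below $\gamma$.

A minimizer over $N$ thus has $z_1>0$ and $|z_2|<1$, and is a local minimizer on the whole rectangle. It is dominated by $(-z_1,z_2-t)$ for small $t>0$, which contradicts safety.

*Straightness.* Fix $w\in W$ and put $\gamma=\Psi(w)$. The sets $L=\{\Psi<\gamma\}$ and $U=\{\Psi\ge\gamma\}$ are convex and partition $W$. If $L$ is empty, monotonicity forces $w$ onto the horizontal axis, and $\ell(s,q)=q$ satisfies (3).

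Otherwise there are a nonzero linear form $\ell$ and a number $r$ with $\ell\le r$ on $L$ and $\ell\ge r$ on $U$. The coefficients of $\ell$ are nonnegative, since $U+\mathbb R_+^2\subset U$. Since $U$ is closed and contains $W\cap\{\ell>r\}$, it equals $W\cap\{\ell\ge r\}$.

It remains to show that $\ell(w)=r$. The convex set $\{\Psi\le\gamma\}$ contains $w$ and a nonempty open subset of $L$, so it contains open sets arbitrarily near $w$. If $\ell(w)>r$, then $\Psi=\gamma$ on one of them, contradicting monotonicity. This proves (3). □

Thus a safe function may vary the weight of $p$ from one of its levels to another, but within a level it must act as a penalty function. When (H) holds and there are only equality constraints, (4) covers all arguments, and Theorem 1 is an exact characterization.

The function $F$ is not straight for any admissible $v$. Its level set through $(\tau+1,0)$ contains the half-line $\{s\le\tau,\ q=v(1)\}$.

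## 3. Local minimizers of exact auxiliary functions

Changing the units of the objective and of the constraints only relabels the penalty functions, up to positive factors and additive constants. An exact function behaves differently.

**Theorem 2.** *Let $\Psi$ be monotone, and suppose that $\Psi(f,p)$ has the exactness property on ray problems. Let $f$ and $p\ge0$ be continuous on a box of any dimension, and let $x^0$ be a strict local minimizer of $f$ on $\{p\le\eta\}$, where $\eta>0$. For every neighborhood $N$ of $x^0$ there are $s<\tau$ and $\kappa>0$ such that, for all sufficiently large $a$, the function*

$$\Psi\big(s+a(f-f(x^0)),\ \kappa p\big)\tag{5}$$

*has a local minimizer in $N$.*

**Proof.** Put $\gamma=\Psi(\tau,0)$ and

$$q_*=\sup\{q\ge0:\ \Psi(s,q)<\gamma\text{ for some }s\}.$$

We first show that $0<q_*\le2\epsilon$, using two ray problems.

Take the objective $\tau-2\epsilon x_1$ with $c\equiv0$. By exactness, points with $x_1=0$ are not global minimizers. Hence $\Psi(s_0,0)<\gamma$ for some $s_0$, and continuity gives $q_*>0$.

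Next fix any $s$. Take a ray problem whose penalty term is $0$ at $x_1=0$ and $2\epsilon$ for $x_1\ge\frac12$, and whose objective is $\tau$ for $x_1\le\frac12$ and $s$ at $x_1=1$. Its optimal value is $\tau$. By exactness, a global minimizer of $\Psi$ on this problem has $x_1<\frac12$, so the minimum is at least $\gamma$. Thus $\Psi(s,2\epsilon)\ge\gamma$, and $q_*\le2\epsilon$.

Now take a small closed ball about $x^0$, relative to the box and contained in $N$, and let $\Sigma$ be its relative boundary. By strict minimality and compactness, there are $\theta>1$ and $d>0$ such that every point of $\Sigma$ satisfies

$$p\ge\theta\eta\qquad\text{or}\qquad f\ge f(x^0)+d.$$

Choose $(s,q)$ with $\Psi(s,q)<\gamma$ and $q>q_*/\theta$. Necessarily $s<\tau$. Put $\kappa=q/\eta$, and let $a\ge(\tau-s)/d$.

The value of (5) at $x^0$ is below $\gamma$. At each point of $\Sigma$, either the second argument exceeds $q_*$ or the first is at least $\tau$. In both cases the value is at least $\gamma$. The minimum over the ball is therefore a local minimum. □

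Theorem 2 has a converse. A strict local minimizer $x$ of any monotone function of $(f,p)$ is a strict local minimizer of $f$ on $\{p\le p(x)\}$. In this sense, once units may vary, the exact functions have the largest collection of local minimizers that any monotone function can have.

We now give a benign problem with a relaxation that has a bad local minimizer. Let

$$H(z)=(z_1^2+z_2^2-3)^2+4z_1,\qquad g(z)=z_2+2.\tag{6}$$

**Lemma 3.** *On any rectangle containing $[-2,2]^2$, the problem $\min\{H:g\le0\}$ is benign and has optimal value at most $0$. The point $z^0=(1,1)$, where $H=5$, is a strict local minimizer of $H$ on $\{g_+^2\le9\}$.*

**Proof.** The point $(-1,-2)$ is feasible, and $H(-1,-2)=0$. The function $g_+^2$ is convex, so it has no spurious local minimizer.

Suppose that $z$ is a spurious local minimizer of $H+\rho g_+^2$, where $\rho\ge0$. By Lemma 2, $\mu=3-\|z\|^2>0$ and $2\rho\ge4\mu$. But $z_2+2>0$, and stationarity in $z_2$ gives

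$$2\rho=\frac{4\mu z_2}{z_2+2}<4\mu.$$

Hence the problem is benign. Finally,

$$\nabla H(z^0)=\begin{pmatrix}0\\-4\end{pmatrix},\qquad \nabla^2H(z^0)=\begin{pmatrix}4&8\\8&4\end{pmatrix}.\tag{7}$$

The constraint $z_2\le1$ has multiplier $4>0$, and the Hessian is positive along its tangent. These are the second-order sufficient conditions. □

**Theorem 3.** *Assume (H), and let $M$ be an exact auxiliary function. For every $D>0$ there is a benign problem with $f^*\le\tau$ on which $M$ has a local minimizer with $p>0$ and $f>f^*+D$. In particular, no auxiliary function is both exact and safe.*

**Proof.** Suppose that there is no trap. By Lemma 1, $M=\Psi(f,p)$ on ray problems, with $\Psi$ monotone. So Theorem 2 applies.

Use it for (6) on $[-2,2]^2$, where $g\ge0$, with $\eta=9$ and a neighborhood of $z^0$ on which $H>4$ and $g>0$. With $z=(4x_1-2,4x_2-2)$, we obtain the benign ray problem

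$$f=s+a(H(z)-5),\qquad c=\sqrt\kappa\,g(z)\,e.$$

It has $f^*\le s-5a<\tau$, and $M$ has a local minimizer with $p>0$ and $f>s-a\ge f^*+4a$. For large $a$ this is a trap, a contradiction. □

Theorem 3 shows that no choice of $u$, $v$ or $l$ in (2), and no continuous correction involving derivatives, gives both properties. For monotone functions of $(f,p)$, the single problem (6) in suitable units is a counterexample to all of them.

The absence of information on the scale of the problem is essential. If a bound $f\ge f_{\rm low}$ on $X$ is supplied, with $f_{\rm low}<\tau$, then $f+\epsilon^{-1}(\tau-f_{\rm low})p$ is safe, and it is exact on the problems obeying that bound.

## 4. A safe replacement for $F$

The guarantee for $F$ asks only that its zeros be the feasible points with $f\le\tau$. This much can be kept. Define

$$\sigma(s,q)=\tfrac12\Big(s-\tau+\sqrt{(s-\tau)^2+4q}\Big),\qquad G(x)=\sigma(f(x),p(x))^2.\tag{8}$$

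The formula for $\sigma$ is a standard smoothing of the plus function [11], with $p$ in place of the smoothing parameter. Functions with straight but nonparallel level sets also occur in utility theory [12].

**Theorem 4.** *The function $G$ has the following properties.*

1. *$G\ge0$, and $G(x)=0$ if and only if $x$ is feasible and $f(x)\le\tau$.*
2. *$G$ is $C^1$. It is convex if $f$ and the $g_i$ are convex and the $h_j$ are affine.*
3. *$G$ is safe. On any problem, a point with $G(x)=t^2$, $t>0$, is a spurious local minimizer of $G$ if and only if it is one of $f+p/t$.*
4. *Assume (H). Let $M$ be safe and satisfy assertion 1. Suppose that multiplying $f-\tau$ and $c$ by $\lambda>0$ multiplies $M$ by $\lambda^2$. Then (4) holds with $\Psi(s,q)=C\sigma(s,\kappa q)^2$ for some $C,\kappa>0$.*

**Proof.** Assertion 1 is immediate from (8).

For assertion 2, the function $(r,d)\mapsto\frac12(r+\sqrt{r^2+4d^2})$ is convex, Lipschitz, and nondecreasing in both variables for $d\ge0$. On a convex program $\sqrt p$ is convex, so $\sigma(f,p)$ and its square are convex. On any problem, $\sigma(f,p)$ is Lipschitz, and it is $C^1$ outside the set $\{f=\tau,\ p=0\}$, on which it vanishes. Its square therefore has zero derivative on that set and is $C^1$ everywhere.

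For assertion 3, $\sigma(s,q)$ is the larger root of $t^2-(s-\tau)t-q$, and the other root is nonpositive. Hence, for $t>0$,

$$\sigma(s,q)\ge t\iff s+q/t\ge\tau+t,\tag{9}$$

with equality on one side exactly when there is equality on the other. This proves the statement about spurious minimizers. It also gives (3) for $\sigma^2$ where $\sigma>0$. Where $\sigma=0$, take $\ell(s,q)=q$. Safety follows from Theorem 1.

For assertion 4, Theorem 1 gives a straight $\Psi$. Put $C=\Psi(\tau+1,0)>0$. Since $\Psi$ vanishes somewhere, the form $\ell$ at $(\tau+1,0)$ is not a multiple of $q$. So $\{\Psi\ge C\}=\{s-\tau+\kappa q\ge1\}$ for some $\kappa\ge0$. Homogeneity gives

$$\Psi(s,q)\ge Ct^2\iff (s-\tau)/t+\kappa q/t^2\ge1,\qquad t>0.$$

By (9), $\Psi(s,q)=C\sigma(s,\kappa q)^2$. Finally $\Psi(\tau,1)>0$ forces $\kappa>0$. □

For $v(t)=t_+^2$, the function $F$ satisfies assertions 1 and 2 and has the homogeneity in assertion 4. So, under (H) and up to units, $G$ is the only safe function of this kind at infeasible points.

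On a benign problem, one local minimization of $G$ from any point either finds a feasible point with $f\le\tau$ or shows that $f^*>\tau$. Starting from an upper bound $f_1^*$, doubling and bisection on $\tau$ then give a feasible $\epsilon$-optimal point after $O(\log(2+(f_1^*-f^*)/\epsilon))$ local minimizations.

## 5. Number of restarts of the algorithm

We recall the part of the algorithm in [3] that is needed. It draws a point $x$ uniformly from $X$. If $F(x)>1/l$, it sets $x_1^*=x$ and keeps the supplied bound $f_1^*$. Each restart minimizes $T(\cdot,0,l)$ locally from a new uniform point, obtaining $x'$. If $1/l\le F(x')\le F(x_1^*)$, it sets $x_1^*=x'$ and restarts.

We assume *descent local searches*. This means that the returned point is a local minimizer, joined to the starting point by a continuous path in $X$ on which the function never exceeds its starting value.

For $n\ge2$, split the coordinates into blocks $B_1,B_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $z_i(x)$ be the mean of the coordinates in $B_i$, and put

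$$V(x)=\frac1n\sum_{i=1}^2\sum_{j\in B_i}(x_j-z_i(x))^2.$$

Consider the quartic problem

$$(P_n)\qquad \min\{H(z(x))+\nu V(x):\ z_2(x)+2\le0,\ x\in[-3,5]^n\}.$$

**Theorem 5.** *There are absolute constants $\nu,c_0>0$ with the following property. Problem $(P_n)$ is benign and has $f^*\le0$. Run the algorithm of [3] on it with descent local searches, $v(t)=t_+^2$, $0<\epsilon\le1$, $f_1^*=17/4+\epsilon$, and any admissible $u$, $l$ and increment of $k$. With probability at least*

$$1-4(K+1)\exp(-c_0n),$$

*its current point after $K\ge1$ restarts has $p=9$ and $f=5$.*

**Proof.** Moving each block towards its mean stays in the box, preserves $z$, and decreases $V$ if $V>0$. Thus a local minimizer of $f+\rho p$ has $V=0$, and its block means locally minimize $H+\rho g_+^2$ on $[-3,5]^2$. By Lemma 3 it is global. Since $p$ is convex, $(P_n)$ is benign for every $\nu>0$. Lemma 3 also gives $f^*\le0$.

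Here $\tau=17/4$. Let $F_0=(H-\tau)_+^2+g_+^2$. By (7),

$$\nabla F_0(z^0)=0,\qquad \nabla^2F_0(z^0)=2\begin{pmatrix}3&6\\6&20\end{pmatrix}\succ0.$$

Choose a small closed disc $N$ about $z^0$ on which $H>\tau$, $g>2$ and $F_0$ is strictly convex. Put $\gamma=\min_{\partial N}F_0$, so that $\gamma>F_0(z^0)$. Since $0\le V\le16$, there are $\nu,\zeta>0$, independent of $n$, such that

$$\|z(x)-z^0\|_\infty\le\zeta\tag{10}$$

implies $z(x)\in\operatorname{int}N$ and $F(x)<\gamma$.

Whenever $z(x)\in N$, we have $F(x)>4>1/l$, and so $T(x,0,l)=F(x)\ge F_0(z(x))$. A descent search from a point satisfying (10) therefore never has $z\in\partial N$. It ends at a local minimizer of $F$ with $z\in\operatorname{int}N$. There $f>\tau$, which forces $V=0$, and strict convexity then gives $z=z^0$. The search thus returns $\mathbf 1=(1,\dots,1)$, which also minimizes $F$ over $\{x:z(x)\in N\}$.

If the first $K+1$ sampled points satisfy (10), every restart sets $x_1^*=\mathbf 1$ and leaves $f_1^*$ unchanged. At this point $p=9$ and $f=5$.

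Each $z_i$ is a mean of at least $n/3$ independent variables with expectation $1$ and range of length $8$. By Hoeffding's inequality [13], a sample violates (10) with probability at most $4\exp(-n\zeta^2/96)$. A union bound completes the proof, with $c_0=\zeta^2/96$. □

Forcing $k$ to increase would not help on this event. With $x_1^*=\mathbf 1$, the point $\mathbf 1$ is a strict local minimizer of $T(\cdot,k,l)$ for every $k\ge0$. In contrast, one local minimization of $G$ with the same $\tau$, from any starting point, returns a feasible point with $f\le\tau$.

## 6. Conclusions

The two guarantees of [3] have different costs. Under (H), the guarantee for $T$ forces bad local minimizers on problems where no quadratic penalty function has any, whichever continuous auxiliary function is used. The guarantee for $F$ does not, and $G$ provides it. For the original function, the additional minimizers can cost exponentially many restarts.

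The impossibility theorem concerns a single auxiliary function, and it does not restrict methods that change the function between local searches. Our counts refer to completed local searches, and we make no claim about the work needed within one search.
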